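# An Exchange Proof of the Threshold Structure of Activity Sensing Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile device with a finite, intermittently charged battery must decide when to sense the activity of its user. Abu Alsheikh, Niyato, Lin, and Kim stated that the optimal discounted policy is non-decreasing in the battery level. This paper gives a short proof. Two devices whose batteries differ by one unit exchange their actions until the difference is again at most one. A single inequality shows that the exchange is feasible, and submodularity of the Q-function follows without value iteration or convexity of the value function. We make two modeling assumptions explicit: the detection error, data usage, and connectivity do not depend on the level of a nonempty battery, and an empty device sleeps. Examples show that the statement is false if either assumption is dropped. Under the same assumptions, we deduce that a mixture of two threshold policies solves the average-error problem with a data limit.

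**Index Terms.** Activity tracking, exchange argument, Markov decision processes, submodularity, threshold policy.

## I. Introduction

Activity sensing uses battery energy and cellular data, and a device has a limited supply of both. The authors of [1] model this tradeoff as a constrained Markov decision process (CMDP) and price the data with a Lagrange multiplier. Their main result [1, Theorem 3] says that the resulting discounted policy is monotone in the battery level. A device therefore needs to learn only one cut-off level for each activity and charging state.

Results of this kind are usually derived from convexity of the value function, which is propagated through value iteration. Here a direct argument is available. Suppose that one device senses while a second, with one more unit of energy, sleeps. The two can trade their actions for a while and then resume their own plans, at no change in their combined cost.

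The paper makes three contributions.

- In Section V-A, the exchange proves the monotonicity theorem for every multiplier, discount factor, battery capacity, and activity chain. The assumptions are that the sensing parameters do not depend on the level of a nonempty battery and that an empty device sleeps.
- In Section V-B, a mixture of two threshold policies is shown to solve the CMDP under the same assumptions. The mixture uses one initial coin toss. It can be made stationary if every stationary policy has a single recurrent class.
- In Section VI, small examples show that neither of the two assumptions can be dropped, although the notation of [1] allows this.

Section II discusses earlier proofs, and Sections III and IV set up the model and its relaxation. Section VII concludes, and the Appendix contains the proofs.

## II. Related Work

We review inductive proofs first and sample-path proofs second.

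### A. Induction on the Value Function

Koole [2] gives a general framework for propagating properties such as convexity through dynamic programming. The argument in [1] is of this type. Pielli *et al.* [3] use convexity and submodularity to obtain monotone policies for an energy harvesting sensor. A recent analysis of trading with storage also obtains its thresholds from a concavity induction [4, Lemma E.1]. Sayedana and Mahajan [5] show that monotonicity in the battery level can fail when a data queue is added.

The shortest inductive proof that we know for the present model has four steps:

1. Charging a finite battery preserves the class of convex non-increasing functions.
2. Minimizing over the two actions preserves this class, with a separate check at the empty battery.
3. The limit of value iteration stays in the class.
4. Convexity of the value function implies submodularity of the Q-function.

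### B. Sample-Path Arguments

Coupling and interchange arguments are classical in queueing control [6], [7]. The closest precedent that we know is due to Zhao and Zheng [8]. They prove that revenue is concave in inventory by coupling sellers who imitate optimal policies, and they deduce that prices are monotone. Their stock is never replenished, so overflow does not arise. Switching two paths where they meet is older still, and appears in the work of Karlin and McGregor [9].

We borrow the coupling and the switch from this literature. The simplification is to apply the switch to the two conflicting first actions, and to write the battery law as an inequality. The first choice yields submodularity directly, so none of the four steps above is needed. The second lets one inequality handle the empty battery, the full battery, and the end of the exchange.

## III. Problem Formulation

### A. System Model

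The state at epoch $n\ge0$ is $\psi_n=[u_n,e_n,b_n]$. Table I lists the notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $u_n$ | User activity, from a finite set |
| $e_n\in\{0,1\}$ | Energy received |
| $b_n\in\{0,\dots,B\}$ | Battery level |
| $z_n\in\{0,1\}$ | Availability of the network |
| $\delta_n\in\{0,1\}$ | Action: sleep (0) or active (1) |
| $c,\ d,\ g$ | Detection error, data usage, connection probability |

The action $\delta_n$ may depend on the history $H_n=(u_0,e_0,z_0,\dots,z_{n-1},u_n,e_n)$. Given $H_n$, the variables $z_n$, $u_{n+1}$, and $e_{n+1}$ are independent. The first equals 1 with probability $g(u_n,e_n)$, the second has law $\mathbb P(\cdot\mid u_n)$, and the third has a fixed Bernoulli law. An active, connected device spends one unit of energy, so

$$
b_{n+1}=\min\{b_n-z_n\delta_n+e_n,\;B\}. \tag{1}
$$

This is the transition law [1, (6)] with the capacity limit of [1, (5)]. We draw $z_n$ even during sleep, which does not change that law.

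Sleeping has error $c(u,e,0)=1$ and data usage $d(u,e,0)=0$. The active values $c(u,e,1)\ge0$ and $d(u,e,1)>0$ are arbitrary. The following assumptions hold everywhere except in Section VI.

- **(A1)** The functions $c$, $d$, and $g$ do not depend on the level of a nonempty battery.
- **(A2)** An empty device sleeps, that is, $\delta_n\le b_n$.

Neither is listed as a hypothesis in [1]. The parameters used there satisfy (A1). As for (A2), activating an empty device in [1] draws no stored energy and sends no data. We take it to detect nothing as well, which makes it the same as sleeping.

### B. Constrained and Threshold Policies

Fix an initial state. For a policy $\pi$, possibly randomized and history dependent, let

$$
\mathcal J(\pi)=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\,c(u_n,e_n,\delta_n),
$$

and define $\mathcal D(\pi)$ in the same way from $d$. Given a data limit $D\ge0$, a policy is *feasible* if $\mathcal D(\pi)\le D$. The CMDP minimizes $\mathcal J$ over feasible policies.

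A *threshold policy* is active exactly when $b>b_{\rm cut}(u,e)$, for some cut-off levels in $\{0,\dots,B\}$.

## IV. The Unconstrained Policy: Lagrangian Relaxation

For $\lambda\ge0$ and $\beta\in[0,1)$, put $c_\lambda=c+\lambda d$. The *cost* of a sequence of actions is

$$
\mathbb E\sum_{n\ge0}\beta^n c_\lambda(u_n,e_n,\delta_n). \tag{2}
$$

The value function $v$ and the Q-function are the unique solution of the Bellman equations [10]

$$
Q(\psi,\delta)=c_\lambda(u,e,\delta)+\beta\sum_{\psi'}\mathbb P(\psi'\mid\psi,\delta)\,v(\psi'),
\qquad
v(\psi)=\min_{\delta\in\{0,1\},\ \delta\le b}Q(\psi,\delta), \tag{3}
$$

where $\psi=[u,e,b]$. A policy is *greedy* if it attains this minimum at every state. The optimal policy $\pi^*_{\rm MDP}$ is the greedy policy that resolves ties in favor of a fixed action, which may be either of the two.

## V. Threshold Structure: An Exchange Analysis

### A. The Unconstrained Policy

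We first relax (1) by allowing the device to discard energy.

**Definition 1.** A *schedule* is a sequence $(a_n,x_n)_{n\ge0}$ of actions $a_n\in\{0,1\}$ and integer levels $x_n$, both functions of $H_n$, such that

$$
a_n\le x_n\le B, \tag{4}
$$

$$
x_{n+1}\le x_n-z_na_n+e_n. \tag{5}
$$

Its cost is (2) with $\delta_n=a_n$.

The next lemma restates the usual meaning of the Q-function in these terms.

**Lemma 2.** *Given $(u_0,e_0)=(u,e)$ and an action $\delta\le b$, the least cost of a schedule with $(a_0,x_0)=(\delta,b)$ is $Q([u,e,b],\delta)$.*

*Proof:* Given in Appendix A. ∎

**Theorem 3.** *Assume (A1) and (A2). For all $\lambda\ge0$, $\beta\in[0,1)$, $(u,e)$, and $1\le b<B$,*

$$
Q([u,e,b],0)+Q([u,e,b+1],1)\le Q([u,e,b],1)+Q([u,e,b+1],0). \tag{6}
$$

*Consequently, $\pi^*_{\rm MDP}$ is non-decreasing in $b$ and is a threshold policy.*

*Proof:* Given in Appendix B. ∎

The theorem applies in particular at the optimal multiplier $\lambda^*$, the case stated in [1]. It needs no ordering of the activities and no stochastic dominance condition on their transitions.

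### B. The Constrained Policy

As in [1], the CMDP is handled by the Lagrangian method of Beutler and Ross [11] and Sennott [12]. We include a proof for completeness. Theorem 3 does not depend on it.

**Corollary 4.** *Assume (A1) and (A2), and fix the initial state and $D\ge0$. There are threshold policies $\pi^+,\pi^-$ and $\gamma\in[0,1]$ such that choosing $\pi^+$ with probability $\gamma$ and $\pi^-$ otherwise, once at the start, solves the CMDP. If every stationary randomized policy has a single recurrent class, the same statement holds with an independent choice at every epoch.*

*Proof:* Given in Appendix C. ∎

In the second case, the probability of being active is $\gamma\pi^++(1-\gamma)\pi^-$, which is non-decreasing in $b$. The recurrence condition holds if the activity chain is irreducible, $\mathbb P(e=1)>0$, and $g<1$. Indeed, any given state $[u,1,B]$ is then reachable from every state under every policy.

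## VI. Numerical Examples and Discussion

Each example below violates one assumption. All have $B=2$, no charging, and $d=1$ for an active device with a nonempty battery. Unless stated otherwise, $g=1$. We report the *saving* $(1-\beta)^{-1}-Q$ relative to sleeping forever.

*1) Battery-dependent connectivity.* Let $\beta=3/4$ and $\lambda=0.1$. Activity 0 lasts one epoch and is followed by activity 1 forever. The active errors are $0.8$ and $0.1$, so sensing saves $0.1$ and $0.8$, respectively. Set $g=0$ in activity 0 at level 1. In activity 1, the best savings from one and two units are $0.8$ and $1.4$.

*2) Battery-dependent error.* Take the same system with $g=1$ everywhere, but raise the error in activity 1 to $0.8$ at level 1. The best savings in activity 1 become $0.1$ and $0.875$.

*3) Sensing with an empty battery.* Take one activity with active error $0.1$, and let $\beta=1/5$ and $\lambda=1$. Suppose that an empty device can sense with this error and uses no data. It then saves $0.9/(1-\beta)=1.125$ in total, whereas each activation at a positive level loses $0.1$.

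**Table II. Savings in the initial activity (the optimal action is in bold)**

| Example | $b=1$, sleep | $b=1$, active | $b=2$, sleep | $b=2$, active |
|---|---|---|---|---|
| 1 | 0.6 | **0.7** | **1.05** | 0.7 |
| 2 | 0.075 | **0.1** | **0.65625** | 0.175 |
| 3 | 0.025 | **0.125** | **0** | −0.075 |

In each example, the device senses at level 1 and sleeps at level 2. Hence neither assumption can be deleted from Theorem 3.

We also note that [1, Lemma 2] describes $v$ as non-decreasing in $b$. Under (A1) and (A2) it is non-increasing, because actions that can be executed from level $b$ can be executed from level $b+1$. Our proof uses neither statement.

## VII. Conclusions and Future Work

When the sensing parameters do not depend on the battery level and an empty device sleeps, the threshold theorem of [1] follows from one exchange of actions between two devices. The exchange is carried out on each sample path and does not use the Markov property of the activities. It would be useful to identify forms of battery-dependent error or connectivity for which a similar exchange remains possible.

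## Appendix

### A. Proof of Lemma 2

Given a schedule, run (1) with $\delta_n=a_n$ and $b_0=x_0$. If $b_n\ge x_n$, then (4) and (5) show that both terms of the minimum in (1) are at least $x_{n+1}$. Thus $b_n\ge x_n\ge a_n$ for all $n$, and the actions are allowed.

By (3), $\mathbb E\,c_\lambda(u_n,e_n,a_n)=\mathbb E[Q(\psi_n,a_n)-\beta v(\psi_{n+1})]$. The cost of the schedule is therefore

$$
Q(\psi_0,a_0)+\sum_{n\ge1}\beta^n\,\mathbb E\big[Q(\psi_n,a_n)-v(\psi_n)\big]. \tag{7}
$$

Every term of the sum is nonnegative. All of them vanish for the schedule that follows (1) and acts greedily from epoch 1 onward. ∎

### B. Proof of Theorem 3

Fix $(u,e)$. Take least-cost schedules $(a_n,x_n)$ starting at $(1,b)$ and $(a'_n,y_n)$ starting at $(0,b+1)$, driven by the same history. Let $T$ be the first $n\ge1$ with $y_n\le x_n+1$, or $\infty$ if there is none. Then

$$
x_n-t\,a_n\le (y_n-1)-t\,a'_n\qquad\text{for } n<T \text{ and } t\in\{0,1\}. \tag{8}
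$$

For $n=0$ this reads $b-t\le b$. For $0<n<T$ it holds because $y_n\ge x_n+2$.

Exchange the actions before $T$:

$$
S_n=\begin{cases}(a'_n,\;y_n-1),&n<T,\\ (a_n,\;x_n),&n\ge T,\end{cases}
\qquad
S'_n=\begin{cases}(a_n,\;x_n+1),&n<T,\\ (a'_n,\;y_n),&n\ge T.\end{cases}
$$

Both are functions of $H_n$, since $H_n$ determines whether $n<T$. We check that they are schedules.

For $n<T$, inequality (8) with $t=0$ gives $x_n+1\le y_n\le B$. With $t=1$ it gives $y_n-1-a'_n\ge x_n-a_n\ge0$. The other bounds in (4) are inherited.

Condition (5) is unchanged when the levels are shifted by a constant, so only the step from $m=T-1$ to a finite $T$ remains. The definition of $T$, then (5), then (8) with $t=z_m$ give

$$
y_T-1\;\le\; x_T\;\le\; x_m-z_ma_m+e_m\;\le\;(y_m-1)-z_ma'_m+e_m .
$$

The second and fourth expressions give (5) for $S$. The first and third give it for $S'$.

Now $S$ starts at $(0,b)$ and $S'$ starts at $(1,b+1)$. At every epoch they take the same two actions as the original pair, so the combined cost is unchanged. By Lemma 2, this proves (6).

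Inequality (6) says that $Q([u,e,b],1)-Q([u,e,b],0)$ is non-increasing for $b\ge1$. Once the active action is chosen, it is therefore chosen at every higher level. At $b=0$ the device sleeps. ∎

### C. Proof of Corollary 4

Choose $\Lambda$ such that $\Lambda d(u,e,1)\ge1$ for all $(u,e)$. At $\lambda=\Lambda$, always sleeping is greedy, and it is a feasible threshold policy.

Fix $\beta$. Since $Q$ is continuous in $\lambda$, each threshold policy is greedy on a closed subset of $[0,\Lambda]$. By Theorem 3, these finitely many sets cover the interval. Let $\lambda_\beta$ be the least multiplier at which some feasible threshold policy $\pi^+$ is greedy.

If $\lambda_\beta=0$, put $\sigma=\pi^+$. Otherwise, some infeasible threshold policy $\pi^-$ is greedy at multipliers approaching $\lambda_\beta$ from below, and hence at $\lambda_\beta$. The data usage of a mixture of $\pi^+$ and $\pi^-$ is continuous in $\gamma$. For one initial choice it is affine. For repeated choices, continuity follows from uniqueness of the stationary distribution. Pick $\gamma$, depending only on the pair $(\pi^+,\pi^-)$, so that the mixture $\sigma$ has $\mathcal D(\sigma)=D$.

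In either case, $\sigma$ is feasible and $\lambda_\beta(\mathcal D(\sigma)-D)=0$. It takes only greedy actions, so by (7) it minimizes (2) at $(\lambda_\beta,\beta)$. This includes comparison with randomized policies, by conditioning on their coin tosses.

Only finitely many policies $\sigma$ arise. We can therefore let $\beta\uparrow1$ along a sequence on which $\sigma$ is fixed and $\lambda_\beta$ tends to some $\lambda$.

We use the Abelian theorem: for a bounded sequence $(s_n)$,

$$
\limsup_{\beta\uparrow1}\,(1-\beta)\sum_{n\ge0}\beta^ns_n\le\limsup_{N\to\infty}\frac1N\sum_{n<N}s_n,
$$

and if the averages on the right converge, the expression on the left converges to the same limit. The averages do converge under $\sigma$, because it generates a finite Markov chain or a mixture of two such chains.

Compare the discounted costs of $\sigma$ and any feasible $\pi$, multiply by $1-\beta$, and pass to the limit. This gives

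$$
\mathcal J(\sigma)+\lambda D=\mathcal J(\sigma)+\lambda\mathcal D(\sigma)\le\mathcal J(\pi)+\lambda\mathcal D(\pi)\le\mathcal J(\pi)+\lambda D .
$$

Hence $\sigma$ solves the CMDP. ∎
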